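# Shallow Networks Near a Manifold: Curvature Determines the Approximation Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well one hidden layer approximates targets on noisy manifold data. The inputs fill a tube around a closed smooth $k$-dimensional manifold $M\subset\mathbb R^D$. The target is $f\circ\pi_M$, where $\pi_M$ is the nearest-point projection and $f$ has smoothness $r$. For $r\le1$, deep ReLU networks are known to reach the intrinsic rate $n^{-r/k}$ up to logarithms. We prove that the optimal $L^2$ rate for $n$ ReLU neurons in one layer is $n^{-r/d_1+o(1)}$ for $r\le 2d_1$. Here $d_1$ is the dimension of the family of hyperplanes that contain a normal space of $M$, and it can be read off the second fundamental form. It never exceeds $2k-1$, whatever the ambient dimension. It equals $2k-1$ for a generic manifold when $D\ge2k-1$, and it equals $k$ only for curves and round spheres. Thus one ReLU layer misses the intrinsic rate on every other closed manifold. We also find the exponent when each neuron may choose its own activation. The lower bounds hold for explicit targets and place no restriction on the weights.

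## 1 Introduction

Low intrinsic dimension is a standard explanation for the success of neural networks on high-dimensional inputs. When data lie exactly on a $k$-dimensional manifold, deep networks achieve rates governed by $k$ [3, 17, 21]. Noisy data only lie near a manifold. Cloninger and Klock [4] showed that deep networks keep the intrinsic rate in that case, provided the target ignores displacement normal to the manifold. This leaves a basic question:

> *Is depth needed to exploit a manifold when the data lie near it, and if so, how much does a single hidden layer lose?*

We study the model of [4], in which the target is
$$x\mapsto f(\pi_M(x)),\qquad \operatorname{dist}(x,M)\le\tau .$$
For $n$ ReLU neurons, existing results leave a wide gap. Treating the target as a function of $D$ variables gives $n^{-r/D}$ [16]. Parameter counting only excludes rates faster than about $n^{-r/k}$.

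In general neither endpoint is correct. The target is constant on each normal fiber of $M$, so the useful neurons are those whose hyperplanes nearly contain a fiber. If $M$ were flat, the fibers would be parallel and one hyperplane would contain many of them. Curvature rotates the fibers and prevents this sharing. The rate is set by the number of parameters needed to describe the hyperplanes that contain a fiber.

**Why this matters.** On a small patch of $M$ a linear projection is a chart, so a shallow network sees a flat $k$-dimensional problem. Our lower bound is local and holds for every $\tau>0$. An arbitrarily thin layer of noise therefore changes the exponent for shallow networks, although it leaves the exponent for deep networks unchanged.

**Contributions.**

- We define two curvature invariants with $k\le d_0\le d_1\le 2k-1$, and show that $d_1=k$ only for curves and round spheres (Proposition 1).
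- We prove the rate $n^{-r/(2k-1)}$ for shallow ReLU networks in every ambient dimension. Up to a factor $n^\varepsilon$, we refine it to $n^{-r/d_1}$, and to $n^{-r/d_0}$ for free activations (Theorem 1).
- We prove lower bounds with the same exponents for every $M$ (Theorem 2). For generic manifolds with $D\ge2k$, the bounds match up to constants and no activation improves on ReLU in its smoothness range.
- We deduce a depth separation on every closed manifold other than a curve or a round sphere (Corollary 2).

**Relation to prior work.** Sharp rates for ridge sums on a ball are due to Maiorov [15] and, for multivariate ridge functions, to Geuchen et al. [10]. Their lower bounds compare the size of the target class with the size of the model. Our class is only as large as a smoothness class in $k$ variables, so we instead prove that individual functions are hard. To our knowledge, the exponent for one hidden layer in this model was not previously known.

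## 2 Shallow models on a tube

**Assumption 1 (Data geometry).** $M\subset\mathbb R^D$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $1\le k<D$. The domain is $\Omega=\{x:\operatorname{dist}(x,M)\le\tau\}$ with $0<\tau<\operatorname{reach}(M)$, so $\pi_M$ is smooth near $\Omega$.

**Definition 1 (Shallow classes).** For an integer $j\ge1$, let
$$\mathcal N_n^j=\Big\{\sum_{l=1}^n a_l(\langle w_l,x\rangle-b_l)_+^j\Big\},\qquad \mathcal R_n=\Big\{\sum_{l=1}^n g_l(\langle w_l,x\rangle)\Big\}.$$
All weights are unrestricted, and the $g_l$ are arbitrary locally bounded Borel functions. For a class $\mathcal G$, put
$$E(f,\mathcal G)=\inf_{G\in\mathcal G}\|f\circ\pi_M-G\|_{L^2(\Omega)} .$$

Thus $\mathcal N^1_n$ is the ReLU class, and $\mathcal R_n$ contains the width-$n$ networks of every activation.

**Definition 2 (Smooth targets).** Let $r>0$ and $s=\lfloor r\rfloor+1$. The class $\mathcal C^r$ consists of the $f:M\to\mathbb R$ such that, for each $\lambda\ge1$, some $f_\lambda\in C^s(M)$ satisfies
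$$\|f-f_\lambda\|_\infty+\lambda^{-s}\|f_\lambda\|_{C^s}\le\lambda^{-r}.$$

Up to equivalence of norms, this is the unit ball of the Hölder–Zygmund space. For non-integer $r$ that is the usual Hölder space.

Constants $c,C>0$ may depend on $M,\tau,D,r,j$ and on auxiliary exponents. They never depend on $f\in\mathcal C^r$, on $n$, or on the frequencies $\lambda,m$ used below.

## 3 Curvature determines two dimensions

Let $SM$ be the set of pairs $(p,\xi)$ with $p\in M$ and $\xi\in T_pM$ a unit vector. The hyperplane $\{x:\langle\xi,x\rangle=\langle\xi,p\rangle\}$ contains the normal fiber at $p$, and we call it a *normal hyperplane*. Record the directions and parameters of these hyperplanes as
$$\Gamma=\{\xi:(p,\xi)\in SM\},\qquad \Sigma_p=\{(\xi,\langle\xi,p\rangle):\xi\in T_pM,\ |\xi|=1\},\qquad \Sigma=\bigcup_{p\in M}\Sigma_p .$$

**Definition 3 (Direction and hyperplane dimensions).** Let $\mathrm{II}$ be the second fundamental form. With $w$ ranging over $T_pM$, set
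$$d_0=k-1+\max_{(p,\xi)\in SM}\operatorname{rank}\big[w\mapsto \mathrm{II}_p(\xi,w)\big],$$
$$d_1=k-1+\max_{(p,\xi)\in SM}\operatorname{rank}\big[w\mapsto(\mathrm{II}_p(\xi,w),\langle\xi,w\rangle)\big].$$

**Proposition 1 (Geometry of the normal hyperplanes).**

(i) $k\le d_0\le d_1\le\min(2k-1,D)$.

(ii) For every $\varepsilon>0$ and $\lambda\ge1$, the sets $\lambda\Gamma$ and $\lambda\Sigma$ are covered by $C\lambda^{d_0+\varepsilon}$ and $C\lambda^{d_1+\varepsilon}$ unit balls, respectively.

(iii) $d_1=k$ if and only if $k=1$ or $M$ is a round sphere in a $(k+1)$-dimensional affine subspace.

(iv) For an open dense set of embeddings, $d_1=2k-1$ if $D\ge2k-1$, and $d_0=2k-1$ if $D\ge2k$.

*Proof.* (i) The form $\mathrm{II}$ cannot vanish identically on a closed manifold. The second rank in Definition 3 is at least the first, and at most $\min(k,D-k+1)$.

(ii) Along a curve in $SM$ with $\dot p=w$, we have
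$$\dot\xi=\eta+\mathrm{II}_p(\xi,w),\qquad \tfrac{d}{dt}\langle\xi,p\rangle=\langle\dot\xi,p\rangle+\langle\xi,w\rangle ,$$
where $\eta\in T_pM\cap\xi^\perp$ is arbitrary. Hence $d_0$ and $d_1$ are the maximal ranks of the maps $SM\to\Gamma$ and $SM\to\Sigma$. Yomdin's quantitative Sard theorem [24] states that a $C^l$ map on a closed $a$-dimensional ball sends its points of rank at most $e$ to a set of upper box dimension at most $e+(a-e)/l$. Apply it in finitely many charts with $l$ large.

(iii) We have $d_1=k$ exactly when $\mathrm{II}(\xi,w)=0$ for all $w\perp\xi$. This is automatic for $k=1$. For $k\ge2$, applying it to $e+e'$ and $e-e'$ with $e,e'$ orthonormal gives $\mathrm{II}(e,e)=\mathrm{II}(e',e')$. The condition therefore says that $M$ is totally umbilic. The closed connected totally umbilic submanifolds of dimension at least two are the round spheres [5, Ch. 1].

(iv) Full rank at some point is an open condition. Fix $p$ and an orthonormal basis $\xi=e_1,\dots,e_k$ of $T_pM$. Adding a small cut-off quadratic to the local graph of $M$ perturbs the normal vectors $\mathrm{II}_p(e_1,e_l)$ arbitrarily. If $D-k\ge k-1$, those with $l\ge2$ can be made independent. If $D-k\ge k$, all of them can. ∎

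| Manifold | $d_0$ | $d_1$ |
|---|---|---|
| Closed curve | $1$ | $1$ |
| Round sphere | $k$ | $k$ |
| Any other hypersurface, $k\ge2$ | $k$ | $k+1$ |
| Torus $(S^1)^k\subset\mathbb R^{2k}$, or generic $M$ with $D\ge2k$ | $2k-1$ | $2k-1$ |

## 4 From normal hyperplanes to approximation rates

All classes in Definition 1 are invariant under affine changes of the input. In this section we may therefore assume that a slightly larger tube than $\Omega$ lies in the unit ball. Fix an even real Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**Proposition 2 (Sparse ridge expansion).** Let $f\in\mathcal C^r$. On $\Omega$ we have $f\circ\pi_M=\sum_{\lambda=1,2,4,\dots}F_\lambda$ with $\|F_\lambda\|_\infty\le C\lambda^{-r}$. The first term is
$$F_1(x)=\operatorname{Re}\sum_{\mu\in\mathbb Z^D}c_\mu e^{i\langle\mu,x\rangle},\qquad |c_\mu|\le C_N(1+|\mu|)^{-N}\ \text{ for every }N .$$
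For each $\lambda\ge2$,
$$F_\lambda(x)=\sum_{z=(\mu,b)\in\mathbb Z^D\times\mathbb Z}c_z\,\kappa(\langle\mu,x\rangle-b),$$
with real coefficients, depending on $\lambda$, that satisfy the following.

(i) *(Concentration.)* $|c_z|\le C_N\lambda^{1-r}(1+\operatorname{dist}(z,\lambda\Sigma))^{-N}$ for every $N$.

(ii) *(Sparsity.)* Put $a_z=(1+|\mu|)^{-1/2}|c_z|$. If $0<\alpha\le1$, and either $d=2k-1$ or $d>d_1$, then
$$\|a\|_{\ell^\alpha}\le C\lambda^{-r+d(1/\alpha-1/2)} .$$

*Proof outline; details in Appendix A.* Each coefficient is an average of integrals of the target against oscillating slabs of width $1/\lambda$. We integrate over the normal fibers first. On a fiber the target is constant, so the integral cancels unless the slab nearly contains the fiber. This gives (i). Counting lattice points near $\lambda\Sigma$ gives (ii). ∎

**Theorem 1 (Upper bounds).** Let $f\in\mathcal C^r$, $n\ge1$ and $\varepsilon>0$.

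(i) If $r<(j+1)(2k-1)$, then $E(f,\mathcal N_n^j)\le Cn^{-r/(2k-1)}$.

(ii) If $r\le(j+1)d_1$, then $E(f,\mathcal N_n^j)\le C_\varepsilon n^{-r/d_1+\varepsilon}$.

(iii) For every $r>0$, $E(f,\mathcal R_n)\le C_\varepsilon n^{-r/d_0+\varepsilon}$. This bound also holds in the uniform norm.

*Proof outline; details in Appendix B.* Discard frequencies above $m$, at cost $m^{-r}$. For (i) and (ii), replace $\kappa$ by splines, keep the large terms, and sample the small terms at random. By sparsity, $O(m^d)$ neurons suffice. For (iii), terms with the same $\mu$ merge into one ridge function, so only directions are counted. ∎

**Remark 1 (The smoothness range).** The exponent cannot exceed $j+1$, by the standard saturation argument (see [22]). Take a smooth $f$ such that $\partial_1^{j+1}(f\circ\pi_M)\ne0$ on a closed cube in $\Omega$, in suitable coordinates. On each line in direction $e_1$, a member of $\mathcal N_n^j$ has at most $n+1$ polynomial pieces of degree $j$. A piece of length $h$ contributes at least $ch^{2j+3}$ to the squared error. Convexity and Fubini then give error at least $cn^{-(j+1)}$.

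## 5 Matching lower bounds and a depth separation

If a ridge sum approximates a function, then ridge sums with the same directions approximate all of its small translates. This turns a nonlinear approximation problem into a question about the rank of an operator. We begin with a classical property of the ball [14, 20].

**Lemma 1 (Projection of a ridge function).** Let $B$ be a Euclidean ball centered at $0$, and let $\Pi_q$ be the orthogonal projector of $L^2(B)$ onto polynomials of degree at most $q$. Then $\Pi_q[g(\langle w,\cdot\rangle)]$ is a polynomial of degree at most $q$ in $\langle w,x\rangle$.

*Proof.* We may take $w=e_1$. Write $x=(x_1,x')$ and let $\rho$ be the radius of $B$. Averaging over the slices $\{x_1=t\}$ is the orthogonal projector onto functions of $x_1$. It maps $x_1^a(x')^\gamma$ to $c_\gamma x_1^a(\rho^2-x_1^2)^{|\gamma|/2}$, with $c_\gamma=0$ when $|\gamma|$ is odd. It therefore preserves the range of $\Pi_q$. Being self-adjoint, it commutes with $\Pi_q$. ∎

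We also use Hörmander's estimate [12, Thm. 1.1]. Let $\Theta$ be smooth and real, let $U\in C_c^\infty(\mathbb R^\nu\times\mathbb R^\nu)$, and suppose $\det\partial_x\partial_y\Theta\ne0$ on the support of $U$. Then the operator with kernel $Ue^{im\Theta}$ has norm at most $Cm^{-\nu/2}$ on $L^2(\mathbb R^\nu)$. The constant is uniform over smooth families with compact parameter set.

**Lemma 2 (Hessian rank forces width).** Let $\phi$ be real and $A$ complex, both smooth near the origin of a Euclidean space. Suppose $A(0)\ne0$ and $\nabla^2\phi(0)$ has rank $\nu\ge2$. For every sufficiently small ball $B$ centered at $0$, there are $c,m_0>0$ such that
$$\big\|\operatorname{Re}(Ae^{im\phi})-G\big\|_{L^2(2B)}\ge c$$
for all integers $m\ge m_0$ and all $G\in\mathcal R_n$ with $n\le cm^{\nu-1}$.

*Proof.* For a function $h$ on $2B$, let $H_h$ be the operator on $L^2(B)$ with kernel $h(x+y)$. Its Hilbert–Schmidt norm satisfies
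$$\|H_h\|_{\rm HS}\le|B|^{1/2}\|h\|_{L^2(2B)}.\tag{1}$$
From now on let $h=\operatorname{Re}(Ae^{im\phi})$.

*Small operator norm.* Rotate coordinates and take $B$ small, so that the leading $\nu\times\nu$ block of $\nabla^2\phi$ is invertible on $4B$. Multiply the kernel $(Ae^{im\phi})(x+y)$ by smooth cutoffs in $x$ and $y$ that equal $1$ on $B$ and are supported in $2B$. Freeze all but the first $\nu$ coordinates of $x$ and of $y$, and apply Hörmander's estimate. The frozen variables range over a bounded set, so the Minkowski and Cauchy–Schwarz inequalities give the same bound for the full operator. The complex conjugate kernel obeys it too. Thus
$$\|H_h\|_{\rm op}\le Cm^{-\nu/2}.\tag{2}$$

*Large Hilbert–Schmidt norm.* We have $h^2=\frac12|A|^2+\frac12\operatorname{Re}(A^2e^{2im\phi})$. Applying (2) with $A^2$ and $2m$, and testing on constant functions, shows that the second term contributes $O(m^{-\nu/2})$ to $\|H_h\|_{\rm HS}^2$. Hence $\|H_h\|_{\rm HS}\ge2c_0$ for some $c_0>0$ and all large $m$.

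*Truncation in degree.* Each function $h(\cdot+y)$ is $Cm$-Lipschitz. By Jackson's theorem it lies within $C/L$ of a polynomial of degree $Lm$, uniformly on $B$. Fix an integer $L$ so large that $\Pi=\Pi_{Lm}$ satisfies $\|(I-\Pi)H_h\|_{\rm HS}\le c_0$. Then $\|\Pi H_h\|_{\rm HS}\ge c_0$.

*Low rank.* Every function in the range of $H_G$ is a ridge sum with the same $n$ directions as $G$. By Lemma 1, $\Pi H_G$ has rank at most $n(Lm+1)$. Let $Q$ be the orthogonal projector onto its range. Then
$$\|H_h-H_G\|_{\rm HS}^2\ge\|(I-Q)\Pi H_h\|_{\rm HS}^2\ge c_0^2-n(Lm+1)\|H_h\|_{\rm op}^2 .$$
By (2), this is at least $c_0^2/2$ when $n\le cm^{\nu-1}$ and $c$ is small. Apply (1) to $h-G$. ∎

The geometry enters through the second-order term of the projection. Its description as a curvature-driven correction to the tangent chart appears in Hammond [11, Prop. 1].

**Lemma 3 (Curvature raises the Hessian rank).** Fix $(p,\xi)\in SM$ and translate $p$ to the origin. There is $\phi_0\in C^\infty(M)$ such that
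$$\phi=\phi_0\circ\pi_M\qquad\text{and}\qquad\tilde\phi(x,t)=\phi\big(x/(1+t)\big)$$
satisfy $\partial_\xi\phi(0)=\partial_\xi\tilde\phi(0,0)=1$ and
$$\operatorname{rank}\nabla^2\phi(0)=k+\operatorname{rank}\mathrm{II}_p(\xi,\cdot),\qquad \operatorname{rank}\nabla^2\tilde\phi(0,0)=k+\operatorname{rank}\big(\mathrm{II}_p(\xi,\cdot),\langle\xi,\cdot\rangle\big).$$

*Proof.* Write $x=(y,v)\in T_pM\times N_pM$. Near $p$, the manifold is a graph $(u,\Phi(u))$ with $\Phi(u)=\frac12\mathrm{II}_p(u,u)+O(|u|^3)$. The coordinate $u=u(x)$ of $\pi_M(x)$ satisfies the orthogonality condition
$$u=y+D\Phi(u)^{\top}(v-\Phi(u)).$$
Put $S=\mathrm{II}_p(\xi,\cdot)$. It follows that $u=y+O(|x|^2)$ and
$$\langle\xi,u\rangle=\langle\xi,y\rangle+\langle Sy,v\rangle+O(|x|^3).$$
Choose $\phi_0$ equal to $\langle\xi,u\rangle+\frac12|u|^2$ near $p$. Then
$$\tilde\phi(x,t)=\langle\xi,y\rangle+\tfrac12|y|^2+\langle Sy,v\rangle-t\langle\xi,y\rangle+O(|(x,t)|^3),$$
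and $\phi=\tilde\phi(\cdot,0)$. Both Hessians have the form
$$\begin{pmatrix}I_k&V^\top\\V&0\end{pmatrix},$$
with $Vy=Sy$ for $\phi$ and $Vy=(Sy,-\langle\xi,y\rangle)$ for $\tilde\phi$. The Schur complement is $-VV^\top$, so the rank is $k+\operatorname{rank}V$. ∎

**Theorem 2 (Lower bounds).** For every $r>0$ and $j\ge1$, there are $f^{(0)},f^{(1)}\in\mathcal C^r$ and $c>0$ such that, for all $n\ge1$,
$$E(f^{(0)},\mathcal R_n)\ge cn^{-r/d_0},\qquad E(f^{(1)},\mathcal N_n^j)\ge cn^{-r/d_1}.$$
Each target is a constant multiple of $W\circ\phi_0$. Here $\phi_0$ comes from Lemma 3 at a pair $(p,\xi)$ attaining the relevant maximum in Definition 3, and
$$W(t)=\sum_{l\ge0}\Lambda^{-lr}\cos(\Lambda^lt)$$
for a sufficiently large integer $\Lambda$.

*Proof.* Split the series at $\Lambda^l\le\lambda$. After composition with $\phi_0$, the tail is $O(\lambda^{-r})$ and the head has $C^s$ norm $O(\lambda^{s-r})$. So a constant multiple of $W\circ\phi_0$ lies in $\mathcal C^r$.

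*Free activations.* The Hessian of $\phi$ at $0$ has rank $\nu=d_0+1\ge2$. Let $A=(e^{i\partial_\xi\phi}-1)^s$, so $A(0)\neq0$. Apply Lemma 2 with a ball $B$ such that $3B\subset\Omega$. Its constant $c$ does not depend on $\Lambda$.

Let $m$ be a large power of $\Lambda$, and define $\Delta h(x)=h(x+\xi/m)-h(x)$. Consider the terms of $m^r\Delta^s(W\circ\phi)$ on $2B$.

- A term with $\Lambda^l<m$ is at most $C(\Lambda^l/m)^{s-r}$, by the bound on its $s$-th derivative.
- A term with $\Lambda^l>m$ is at most $2^s(m/\Lambda^l)^r$.
- The term with $\Lambda^l=m$ equals $\operatorname{Re}(Ae^{im\phi})+O(1/m)$. Indeed, $m\phi(x+q\xi/m)=m\phi(x)+q\,\partial_\xi\phi(x)+O(1/m)$ for $0\le q\le s$.

Summing gives
$$m^r\Delta^s(W\circ\phi)=\operatorname{Re}(Ae^{im\phi})+O\big(\Lambda^{r-s}+\Lambda^{-r}+m^{-1}\big),$$
with a constant independent of $\Lambda\ge2$. Fix $\Lambda$ and then $m_1\ge m_0$ so that, for $m\ge m_1$, the remainder has $L^2(2B)$ norm at most $c/2$ and $s/m$ is less than the radius of $B$.

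Given $n$, take the least power $m\ge m_1$ of $\Lambda$ with $n\le cm^{\nu-1}$. Then $m\le Cn^{1/(\nu-1)}$. If $G\in\mathcal R_n$, then $m^r\Delta^sG\in\mathcal R_n$, so Lemma 2 gives
$$2^sm^r\|W\circ\phi-G\|_{L^2(3B)}\ge\|m^r\Delta^s(W\circ\phi-G)\|_{L^2(2B)}\ge c/2 .$$
This is the first bound.

*Powers of ReLU.* Homogeneity turns each bias into an extra weight coordinate. For $G\in\mathcal N_n^j$ and $|t|<1$,
$$\tilde G(x,t):=(1+t)^jG\big(x/(1+t)\big)=\sum_{l=1}^na_l\big(\langle w_l,x\rangle-b_lt-b_l\big)_+^j$$
is a sum of $n$ ridge functions on $\mathbb R^{D+1}$. For a small ball $\tilde B\subset\mathbb R^{D+1}$ centered at $0$, changing variables at each fixed $t$ gives
$$\|(1+t)^j\,W\circ\tilde\phi-\tilde G\|_{L^2(3\tilde B)}\le C\|W\circ\phi-G\|_{L^2(\Omega)} .$$
Repeat the first argument with phase $\tilde\phi$, amplitude $(1+t)^j(e^{i\partial_\xi\tilde\phi}-1)^s$ and $\nu=d_1+1$. The operator $\Delta$ acts only on $x$, so it commutes with the factor $(1+t)^j$. The left side is therefore at least $cn^{-r/d_1}$. ∎

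**Corollary 1 (The optimal rates).** For every $M$,
$$\sup_{f\in\mathcal C^r}E(f,\mathcal R_n)=n^{-r/d_0+o(1)},\qquad \sup_{f\in\mathcal C^r}E(f,\mathcal N_n^j)=n^{-\min(r/d_1,\ j+1)+o(1)} .$$
If $d_0=2k-1$, the first quantity has exact order $n^{-r/(2k-1)}$. The same holds for the second if $d_1=2k-1$ and $r<(j+1)(2k-1)$.

*Proof.* Combine Theorems 1 and 2 with Remark 1 and the nesting of the smoothness classes. For the exact order of the first quantity, use $\mathcal N_n^j\subset\mathcal R_n$ with $j$ large. ∎

For $0<r<1$, Cloninger and Klock [4] construct deep ReLU networks that approximate $f\circ\pi_M$ uniformly on $\Omega$ within $\delta$, for every $r$-Hölder $f$. Their networks have $O(\delta^{-k/r})$ nonzero parameters, up to powers of $\log(1/\delta)$.

**Corollary 2 (When depth is necessary).** Let $0<r<1$. One ReLU layer of width $\delta^{-k/r+o(1)}$ achieves $L^2$ error $\delta$ on all of $\mathcal C^r$ if and only if $M$ is a curve or a round sphere. On every other $M$, width at least $c\delta^{-(k+1)/r}$ is required. For generic $M$ with $D\ge2k-1$, the required width has exact order $\delta^{-(2k-1)/r}$.

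*Proof.* Apply Theorems 1 and 2 with Proposition 1(iii) and (iv). ∎

**Remark 2 (Two layers handle the hard targets).** Let $r<1$. Since $\phi_0$ is smooth, Theorem 1(i) gives $G\in\mathcal N_n^1$ with $\|\phi-G\|_{L^2(\Omega)}\le C/n$. Let $W_n$ interpolate $W$ linearly at $n$ equally spaced points spanning the range of $\phi$, and extend it by constants. It has error $O(n^{-r})$ on that range and Lipschitz constant $O(n^{1-r})$. Hence $W_n\circ G$, a network with two hidden layers and $O(n)$ neurons, approximates $W\circ\phi$ with error $O(n^{-r})$.

**Remark 3 (Sums of multi-index models).** Lemma 1 holds for functions of $\ell$ linear features, with $x_1$ replaced by a vector in $\mathbb R^\ell$. The rank in Lemma 2 then becomes at most $n(Lm+1)^\ell$. For $\ell\le d_0$, every sum of $n$ such functions therefore has error at least $cn^{-r/(d_0+1-\ell)}$ on a target of the form in Theorem 2.

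## 6 Related work

**Networks on manifolds.** Intrinsic rates for deep networks on low-dimensional supports appear in [3, 17, 21], and [4] extends them to tubes. Wu and Maggioni [23] study efficient estimation of targets that factor through a projection onto a manifold. Hammond [11] proves an error floor near circles and spheres for a single Lipschitz function of a nearly linear feature map. Theorem 2 and Remark 3 treat any number of linear feature maps and arbitrary outer functions, on every closed manifold.

**Ridge approximation.** On a $D$-dimensional ball, the Sobolev rate is $n^{-r/(D-1)}$ for ridge sums [15] and $n^{-r/(D-\ell)}$ for their $\ell$-variate version [10]. Mao, Siegel and Xu [16] use the Radon transform to obtain rates for powers of ReLU. Proposition 2 is a ridgelet expansion in the sense of Candès [2], who proved sparsity for functions with a singularity along a hyperplane. Our sampling step is Maurey's argument [1], combined with retention of large terms as in DeVore and Temlyakov [8].

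**Lower bounds for particular functions.** Radial functions are known to be hard for ridge sums [13, 19]. Eldan and Shamir [9] use the fact that the spectrum of a ridge sum lies on finitely many lines, and Daniely [6] uses spherical harmonics under a bound on the weights. Lemma 2 is an analytic counterpart of Sylvester's catalecticant bound for sums of powers, and of the partial-derivative method of Nisan and Wigderson [18].

## 7 Conclusion

Near a manifold, the effective dimension of a shallow ReLU network is the dimension of the manifold's family of normal hyperplanes. With free activations it is the dimension of the set of tangent directions. Both are at most $2k-1$, so one hidden layer keeps an exponent bounded away from zero as the ambient dimension grows. A ReLU layer reaches the intrinsic exponent only for curves and round spheres.

## Limitations

The constants depend on $D$ and $\tau$, and we do not describe the transition as $\tau\to0$. When the relevant dimension is below $2k-1$, the upper and lower bounds differ by a factor $n^\varepsilon$. The manifold is assumed to be $C^\infty$, and the ReLU upper bounds are proved in $L^2$. The results concern approximation and give no guarantee for a training algorithm.

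## Appendix A. Details for Proposition 2

We use $\hat F(\zeta)=\int F(x)e^{-i\langle\zeta,x\rangle}dx$ and write $\mathbb S$ for the unit sphere of $\mathbb R^D$.

**Step 0: frequency decomposition.** Fix $\tau<\tau'<\operatorname{reach}(M)$ such that the tube of radius $\tau'$ lies in the unit ball. Let $\chi$ be smooth, equal to $1$ on $\Omega$, and supported in the interior of that tube. Set $F=\chi\cdot(f\circ\pi_M)$. For each $\lambda$, Definition 2 gives
$$F=F'+F'',\qquad F'=\chi\cdot\big((f-f_\lambda)\circ\pi_M\big),\qquad F''=\chi\cdot(f_\lambda\circ\pi_M),$$
with $\|F'\|_\infty\le C\lambda^{-r}$ and $\|F''\|_{C^s}\le C\lambda^{s-r}$.

Let $\psi_0$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Put $\psi(\sigma)=\psi_0(\sigma)-\psi_0(2\sigma)$, and define
$$\hat F_1(\zeta)=\psi_0(|\zeta|)\hat F(\zeta),\qquad \hat F_\lambda(\zeta)=\psi(|\zeta|/\lambda)\hat F(\zeta)\quad(\lambda=2,4,\dots).$$
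Then $F=\sum_\lambda F_\lambda$ uniformly. For $\lambda\ge2$, the convolution kernel defining $F_\lambda$ has all moments zero. Young's inequality for $F'$ and Taylor's formula for $F''$ give
$$\|F_\lambda\|_\infty+\|F_\lambda\|_{L^2(\mathbb R^D)}\le C\lambda^{-r}.$$
For $\lambda=1$ this bound is immediate.

**Step 1: ridge profiles.** Let $\lambda\ge2$. Fourier inversion in polar coordinates gives
$$F_\lambda(x)=\int_{\mathbb S}g_\omega(\langle\lambda\omega,x\rangle)\,d\omega,\qquad g_\omega(t)=\lambda^D\int F(y)\,\Psi(t-\langle\lambda\omega,y\rangle)\,dy,$$
where $\hat\Psi(\sigma)=c_D\psi(\sigma)|\sigma|^{D-1}$. The profile $g_\omega$ is real, and
$$\hat g_\omega(\sigma)=c_D\lambda^D|\sigma|^{D-1}\hat F_\lambda(\lambda\sigma\omega)$$
is supported in $[-1,1]$. The sampling theorem and Plancherel's identity yield
$$\int_{\mathbb S}\sum_{b\in\mathbb Z}|g_\omega(b)|^2d\omega=\int_{\mathbb S}\|g_\omega\|_2^2\,d\omega\le C\lambda^D\|F_\lambda\|_2^2\le C\lambda^{D-2r}.\tag{3}$$

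**Step 2: integration along fibers.** We claim that, for every $N$,
$$|g_\omega(t)|\le C_N\lambda^{D-r}\int_M\big(1+\operatorname{dist}((\lambda\omega,t),\lambda\Sigma_p)\big)^{-N}dp.\tag{4}$$

Since $\hat\Psi$ vanishes near $0$, the function $\Psi=\Psi_0$ has Schwartz antiderivatives $\Psi_l$ of every order $l$. Integrate the contribution of $F''$ by parts $s$ times in direction $\omega$. Then $\lambda^{r-D}g_\omega(t)$ is the sum of two integrals
$$\int U(y)\,\Psi_l(t-\langle\lambda\omega,y\rangle)\,dy,\qquad (U,l)=(\lambda^rF',0)\ \text{ or }\ (\lambda^{r-s}\partial_\omega^sF'',s).$$
By the chain rule in finitely many charts, each $U$ is a finite sum of products of two factors. One is a smooth function supported in the tube, with bounds independent of $f,\lambda,\omega$. The other is a uniformly bounded function of $\pi_M(y)$, and so is constant on fibers. Thus all derivatives of $U$ along a fiber are uniformly bounded.

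Write $y=p+v$ with $p\in M$, $v\in N_pM$ and $|v|<\tau'\le1$. The Jacobian of these coordinates is smooth. The integral over the fiber at $p$ is
$$I_p=\int_{N_pM}U_p(v)\,\Psi_l(t_0-\langle\eta,v\rangle)\,dv .$$
Here $t_0=t-\langle\lambda\omega,p\rangle$, and $\eta$ is the component of $\lambda\omega$ in $N_pM$. The function $U_p$ is supported in $|v|\le1$ and has uniformly bounded derivatives of every order.

Repeated integration by parts in direction $\eta$ gives $|I_p|\le C_N(1+|\eta|)^{-N}$. If $|t_0|\ge2|\eta|$, the decay of $\Psi_l$ gives $|I_p|\le C_N(1+|t_0|)^{-N}$. In all cases,
$$|I_p|\le C_N(1+|\eta|+|t_0|)^{-N}.$$

Finally, there is a unit vector $\xi\in T_pM$ with $|\lambda\omega-\lambda\xi|\le2|\eta|$. Since $|p|\le1$, it also satisfies $|t-\lambda\langle\xi,p\rangle|\le|t_0|+2|\eta|$. Hence $\operatorname{dist}((\lambda\omega,t),\lambda\Sigma_p)\le4|\eta|+|t_0|$, which proves (4).

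**Step 3: sampling weights and biases.** Poisson summation gives
$$\sum_{b\in\mathbb Z}\kappa(t-b)e^{i\sigma b}=e^{i\sigma t}\qquad(|\sigma|\le1).$$
Put $K(w)=\prod_{l=1}^D\kappa(w_l)$. For $|x|\le1$ and $|\sigma|\le1$, apply this identity to each coordinate of $w$, and then once more:
$$e^{i\sigma\langle w,x\rangle}=\sum_\mu K(w-\mu)e^{i\sigma\langle\mu,x\rangle}=\sum_{\mu,b}K(w-\mu)\,e^{i\sigma b}\,\kappa(\langle\mu,x\rangle-b).\tag{5}$$
The sums of absolute values are uniformly bounded. We may therefore set $w=\lambda\omega$ and integrate against $\hat g_\omega(\sigma)\,d\sigma\,d\omega$. This gives the expansion of $F_\lambda$, with
$$c_z=\int_{\mathbb S}K(\lambda\omega-\mu)\,g_\omega(b)\,d\omega .$$
For $F_1$, insert the first equality of (5), with $\sigma=1$, into the Fourier inversion formula. The coefficients are constant multiples of $\int\hat F_1(\zeta)K(\zeta-\mu)\,d\zeta$. They decay rapidly because $\hat F_1$ is bounded and supported in the unit ball.

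**Step 4: coefficient bounds.** We use the rapid decay of $K$ and three elementary inequalities:
$$(1+|\mu|)^{-1/2}\le\lambda^{-1/2}(1+|\lambda\omega-\mu|)^{1/2},\qquad \int_{\mathbb S}(1+|\lambda\omega-\mu|)^{-D}d\omega\le C\lambda^{1-D},$$
$$1+\operatorname{dist}(z,\lambda\Sigma_p)\le(1+|\lambda\omega-\mu|)\big(1+\operatorname{dist}((\lambda\omega,b),\lambda\Sigma_p)\big).$$
Together with (4), they give
$$\lambda^{-1/2}|c_z|+a_z\le C_N\lambda^{1/2-r}\int_M(1+\operatorname{dist}(z,\lambda\Sigma_p))^{-N}dp.\tag{6}$$
This proves (i).

Cauchy–Schwarz and the first two inequalities also give
$$a_z^2\le C\lambda^{-D}\int_{\mathbb S}(1+|\lambda\omega-\mu|)^{-D-1}|g_\omega(b)|^2d\omega .$$
Summing over $\mu$ and $b$ and using (3), we obtain
$$\|a\|_{\ell^2}\le C\lambda^{-r}.\tag{7}$$

**Step 5: counting.** Suppose $Z\subset\mathbb R^{D+1}$ is covered by $V$ unit balls. For $R\ge1$, at most $CVR^{D+1}$ lattice points lie within distance $R$ of $Z$. Summing over dyadic shells shows that, for $N>D+1$,
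$$\sum_{\operatorname{dist}(z,Z)>R}(1+\operatorname{dist}(z,Z))^{-N}\le CVR^{D+1-N}.\tag{8}$$
In particular, the sum over all lattice points is at most $CV$.

*The case $d=2k-1$.* Cover $M$ by $O(\lambda^k)$ geodesic balls of radius $1/\lambda$, with centers $p_l$. For $p$ in the $l$-th ball, $\lambda\Sigma_p$ is within Hausdorff distance $O(1)$ of $\lambda\Sigma_{p_l}$. So (6) gives
$$a_z\le C_N\lambda^{1/2-r-k}\sum_l(1+\operatorname{dist}(z,\lambda\Sigma_{p_l}))^{-N}.$$
Each $\lambda\Sigma_{p_l}$ is covered by $O(\lambda^{k-1})$ unit balls. Take $N\alpha>D+1$. Subadditivity of $t\mapsto t^\alpha$ yields
$$\sum_za_z^\alpha\le C\lambda^{\alpha(1/2-r-k)}\lambda^{2k-1},$$
which is (ii).

*The case $d>d_1$.* Choose $\varepsilon>0$ with $d_1+(D+2)\varepsilon\le d$. By Proposition 1(ii), at most $C\lambda^d$ lattice points lie within distance $\lambda^\varepsilon$ of $\lambda\Sigma$. By Hölder's inequality and (7), their coefficients have $\ell^\alpha$ quasi-norm at most $C\lambda^{-r+d(1/\alpha-1/2)}$. By (6) and (8) with $N$ large, the remaining coefficients have quasi-norm $O(\lambda^{-r})$. ∎

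## Appendix B. Details for Theorem 1

Norms and distances are in $L^2(\Omega)$ unless indicated otherwise, and $\mathcal N_0^j=\{0\}$.

**Lemma 4 (Sparsification).** Let $\frac12<\beta<\beta'$ and $1/\alpha=\beta+\frac12$. Suppose $a\in\ell^\alpha$ is nonnegative and the functions $h_z$ satisfy
$$\operatorname{dist}(h_z,\mathcal N_q^j)\le a_z(1+q)^{-\beta'}\qquad\text{for all integers }q\ge0 .$$
Then $\operatorname{dist}\big(\sum_zh_z,\mathcal N_n^j\big)\le C\|a\|_{\ell^\alpha}\,n^{-\beta}$ for all $n\ge1$.

*Proof.* Take differences of near-best approximants of widths $1,2,4,\dots$. This gives $h_z=\sum_{l\ge0}h_{z,l}$, where $h_{z,l}$ has width at most $n_{z,l}=2^{l+1}$ and norm at most $Ca_z2^{-l\beta'}$. Since $\alpha<1$, the double series converges absolutely. Index its nonzero terms by $\iota$, and put $y_\iota=\|h_\iota\|/\sqrt{n_\iota}$. Because $\beta'>\beta$,
$$Y:=\sum_\iota n_\iota y_\iota^\alpha\le C\sum_za_z^\alpha\sum_{l\ge0}2^{l(1-\alpha(\beta'+1/2))}\le C\|a\|_{\ell^\alpha}^\alpha .$$
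We may assume $Y>0$. Set $\theta=(3Y/n)^{1/\alpha}$. Keep each $h_\iota$ independently with probability $p_\iota=\min(1,y_\iota/\theta)$, and multiply it by $1/p_\iota$ if kept.

The expected total width is at most $\theta^{-\alpha}Y=n/3$. The random sum is unbiased, and by independence its mean squared error is at most
$$\sum_{y_\iota<\theta}\frac{\|h_\iota\|^2}{p_\iota}=\theta\sum_{y_\iota<\theta}n_\iota y_\iota\le\theta^{2-\alpha}Y=\frac{\theta^2n}{3}.$$
By Markov's inequality, some outcome has both width at most $n$ and error at most $\theta\sqrt n=(3Y)^{1/\alpha}n^{-\beta}$. ∎

**Step 1: single terms.** We use standard spline quasi-interpolation [7]. Let $g$ be smooth and supported in $[-R,R]$ with $R\ge1$, and let $h\le1$. There is a spline of degree $j$, with simple knots at spacing $h$ and support in $[-CR,CR]$, whose uniform distance from $g$ is at most $Ch^{j+1}\|g^{(j+1)}\|_\infty$. This spline is a linear combination of $O(R/h)$ functions $(t-b)_+^j$.

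Fix $\beta'<j+1$. Cut $\kappa$ off smoothly at $R=q^\varepsilon$, with $\varepsilon$ small, and take $h$ of order $R/q$. This approximates $\kappa$ in $L^2(\mathbb R)$ within $C(1+q)^{-\beta'}$ using $q$ neurons. For bounded $q$, the zero function already does so. For $\mu\ne0$, Fubini gives
$$\|g(\langle\mu,\cdot\rangle-b)\|\le C|\mu|^{-1/2}\|g\|_{L^2(\mathbb R)}.$$
For $\mu=0$ the term is a constant, which one neuron represents. Hence
$$\operatorname{dist}\big(c_z\kappa(\langle\mu,\cdot\rangle-b),\mathcal N_q^j\big)\le Ca_z(1+q)^{-\beta'} .$$
The same spline bound, with $R=2$, approximates $\operatorname{Re}(c_\mu e^{i\langle\mu,x\rangle})$ within $C|c_\mu|(1+|\mu|)^{j+1}(1+q)^{-(j+1)}$.

**Step 2: assembly for (i) and (ii).** Let $d=2k-1$ in case (i), and let $d>d_1$ be arbitrary in case (ii). In both cases $r/d<j+1$, so we can choose
$$\max(\tfrac12,r/d)<\beta<\beta'<j+1,\qquad r/\beta<\gamma<d .$$
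Step 1, Lemma 4 and Proposition 2 give, for every dyadic $\lambda\ge1$ and every $q\ge1$,
$$\operatorname{dist}(F_\lambda,\mathcal N_q^j)\le C\lambda^{-r}(\lambda^d/q)^\beta .$$
Fix a dyadic $m$. For each $\lambda\le m$, use $q_\lambda=\lceil\lambda^d(m/\lambda)^\gamma\rceil$ neurons. Since $\gamma<d$, the total width is at most $Cm^d$. Since $\gamma\beta>r$, the total error is at most
$$C\sum_{\lambda\le m}\lambda^{-r}(\lambda/m)^{\gamma\beta}+C\sum_{\lambda>m}\lambda^{-r}\le Cm^{-r}.$$
Take the largest $m$ allowed by the width $n$, and use the zero network for bounded $n$. This gives $E(f,\mathcal N_n^j)\le Cn^{-r/d}$, which proves (i) and (ii).

**Step 3: free activations.** Fix $\varepsilon>0$ and a dyadic $m$. Keep the terms of $F_1$ with $|\mu|\le m^\varepsilon$. For $2\le\lambda\le m$, keep the terms of $F_\lambda$ with $\operatorname{dist}(z,\lambda\Sigma)\le m^\varepsilon$. By Proposition 2 and (8) with $N$ large, the discarded part has uniform norm $O(m^{-r})$, including the frequencies above $m$.

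Every retained $\mu$ lies within $m^\varepsilon$ of the origin or of some $\lambda\Gamma$ with $\lambda\le m$. By Proposition 1(ii), there are at most $Cm^{d_0+(D+1)\varepsilon}$ such vectors. The retained terms with a given $\mu$ add up to one ridge function. Thus $Cm^{d_0+(D+1)\varepsilon}$ ridge functions achieve uniform error $Cm^{-r}$. Since $\varepsilon$ is arbitrary, (iii) follows. ∎
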